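# Understanding How Much Tighter Than Cross-Entropy a Sampled Convex Loss Can Be

Claude

*Autonomous unpublished manuscript*

## Abstract

Cross-entropy bounds the logarithm of the target item's rank, which is a common explanation of its success in recommendation. On $N$ items this bound can be loose by $\log\log N$. Tighter losses have been proposed, but they give up convexity or read all $N$ scores. We ask how tight a bound can be if the loss is convex and reads only $K$ uniformly sampled negatives.

The optimal worst-case gap equals, within an absolute constant, that of a full softmax over $\lceil N/K\rceil$ items. Cross-entropy is therefore optimal up to $O_\varepsilon(1)$ whenever $K\le N^{1-\varepsilon}$. Under Zipf's law, $K$ negatives remove a fraction $\log K/\log N+o(1)$ of its gap. On the most favorable distribution, one negative gains only a constant over cross-entropy, while two negatives gain $\frac12\log r_3(\log N)+O(\log\log\log N)$. Here $r_3(x)$ is the size of the largest set of positive integers up to $x$ without a three-term arithmetic progression. The main tool is a new Kraft inequality for tuples of items.

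## 1 Introduction

A recommender is judged by the position it gives to the item that the user chooses next. Metrics such as Reciprocal Rank (RR) and Normalized Discounted Cumulative Gain (NDCG) are discontinuous, so training relies on a surrogate loss. Cross-entropy (CE) is a natural choice because it bounds both $-\log\mathrm{RR}$ and $-\log\mathrm{NDCG}$ [3].

Xu et al. [15] developed this observation in two directions. They truncated the normalizing term to tighten the bound, and they introduced Scaled Cross-Entropy (SCE) to retain a bound with few sampled negatives. Their follow-up [16] makes tightness a design principle and argues that CE falls short of it.

However, the two directions do not meet. The truncated loss is nonconvex and needs every score. The cheap losses, including BCE, BPR, NCE and SCE, are convex functions of a few scores. This raises a question: *can any loss of the second kind be substantially tighter than cross-entropy?*

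We answer it for the whole class of such losses. Let $H_n=\sum_{j\le n}1/j$.

- **A convex sampled loss cannot substantially improve the worst case of cross-entropy.** The worst-case gap of CE is $\log H_N$, and the best gap with $K$ negatives is $\log H_{\lceil N/K\rceil}\pm5$. Dropping either convexity or sampling reduces the gap to at most 1. We also find the optimal gap under Zipf's law, including its leading constant.

- **In the best case, a second negative makes an unbounded difference, and Roth's problem governs its size.** With one negative, every convex bound dominates a cross-entropy up to a constant, which is a converse to [3]. With a fixed $K\ge2$, the largest gain over CE is $(1-1/K+o(1))\log\log N$. For $K=2$ we give reductions to and from the problem of the largest progression-free set.

- **NDCG and RR behave differently.** For NDCG, a convex loss with one negative has gap below 1 for every $N$, whereas the gap of CE is about $\log N$.

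## 2 Related Work

**Bounds on ranking metrics.** Bruch et al. [3] related CE to RR and NDCG. Tighter nonconvex bounds come from truncation [15, 16] or from replacing the exponential by other activations [17]. Structured hinge losses [7] give convex bounds that read all scores. These works construct particular losses, whereas we need lower bounds over a class of losses.

**Sampled approximations and their limits.** The closest results are as follows. 1) Rawat et al. [13] and Pu et al. [11] analyzed the bias of specific sampled losses. 2) Lin et al. [8] proved that every sampled estimator of softmax is biased. 3) McAllester and Stratos [9] showed that high-confidence lower bounds on KL divergence from $K$ samples cannot exceed $O(\log K)$. None of these limits a bound that need only hold in expectation. Indeed, the tangent-line bound of Nguyen et al. [10] works with one sample, and our constructions build on that device.

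**Coding and additive combinatorics.** The comparison between entropy and expected log-rank, including its doubly logarithmic gap, is classical in the theory of one-to-one codes [1, 14]. We also use Behrend's construction [2], a counting form of Szemerédi's theorem [5], and the standard probabilistic deletion method. We know of no earlier link between progression-free sets and the tightness of surrogate losses.

## 3 Preliminaries

Fix a query. The items are $\mathcal I=\{1,\dots,N\}$ with $N\ge2$, and their scores are $s\in\mathbb R^N$. As in [15], the rank of $v$ is $r_s(v)=|\{v':s_{v'}\ge s_v\}|$, and a target of rank $r$ has $\mathrm{RR}=1/r$ and $\mathrm{NDCG}=1/\log_2(1+r)$. Other logarithms are natural. We write $x_+=\max(x,0)$, and $u_{[i]}$ for the $i$-th largest entry of a vector $u$.

A *convex $K$-sample loss* is a convex function $\ell:\mathbb R^{1+K}\to[0,\infty)$, which may depend on $N$ and $K$. Stochastic training minimizes its expectation
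$$L(s,v)=\mathbb E\,\ell(s_v;s_{v_1},\dots,s_{v_K}),$$
where $v_1,\dots,v_K$ are independent and uniform on $\mathcal I$. The loss *bounds RR* if
$$L(s,v)\ge\log r_s(v)\quad\text{for all } s,v.$$
Let $\mathcal L_K$ be the class of convex $K$-sample losses that bound RR.

For a target distribution $p$, the *gap* compares the best value of the bound with the best value of the quantity being bounded:
$$\Delta(L,p)=\inf_s\sum_vp_vL(s,v)-\min_s\sum_vp_v\log r_s(v),\qquad \Delta(L)=\sup_p\Delta(L,p).$$
Thus a perfectly trained model certifies the optimal geometric mean of RR only up to a factor $e^{\Delta(L,p)}$. The same definitions apply to losses that are nonconvex or read all scores. Table 1 summarizes the worst-case results.

**Table 1: Worst-case gaps of losses that bound RR.**

| Loss | Convex | Negatives | $\Delta(L)$ |
|---|---|---|---|
| CE | yes | all | $\log H_N$ |
| Structured hinge | yes | all | $\le1$ |
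| Step loss | no | $1$ | $\le1/e$ |
| SCE plus a constant, any weight $\alpha$ | yes | $K\le N/3$ | $\ge\log\frac NK-\log\log\frac NK-4$ |
| Optimum over $\mathcal L_K$ | yes | $K$ | $\log H_{\lceil N/K\rceil}\pm5$ |

## 4 The Role of Convexity and Sampling in Bounding the Rank

We first show that neither restriction is costly alone, and then quantify their joint cost. All proofs are in Appendix A.

### 4.1 Cross-Entropy and Two Ways to Tighten It

Zipf's law is the distribution $p^{\rm Z}_j=1/(jH_N)$. The following facts are elementary, and the first is essentially the coding bound cited in Section 2.

**Proposition 4.1.** *Each of the following losses bounds RR.*

1. *Cross-entropy, $L(s,v)=-s_v+\log\sum_{v'}e^{s_{v'}}$, has $\Delta(L)=\Delta(L,p^{\rm Z})=\log H_N$.*
2. *The structured hinge $L(s,v)=-s_v+\max_{k\le N}\big(\frac1k\sum_{i\le k}s_{[i]}+\log k\big)$ has $\Delta(L)\le1$.*
3. *The step loss $\ell(t;u)=(-t)_++Ne^{t-1}\mathbf 1[u\ge t]$ has $\Delta(L)\le1/e$.*

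A lower bound that grows with $N$ must therefore use convexity and sampling together.

### 4.2 A Kraft Inequality for Tuples

Cross-entropy satisfies Kraft's identity $\sum_ve^{-L(s,v)}=1$, and this identity causes its gap. Every loss in $\mathcal L_K$ obeys a related constraint.

**Theorem 4.2.** *Let $\ell\in\mathcal L_K$ and $s\in\mathbb R^N$. Let $z_*\ge0$ satisfy*
$$30K(1+z_*)e^{z_*}\le N,\tag{1}$$
*and put $\mathcal H=\{v:L(s,v)\le z_*\}$. Take finitely many levels $z_i\le z_*$. For each $m=1,\dots,K$, let $\mathcal T_{m,1},\mathcal T_{m,2},\ldots$ be pairwise disjoint subsets of $\mathcal H^m$ such that every tuple $(v_1,\dots,v_m)\in\mathcal T_{m,i}$ has mean loss $\frac1m\sum_jL(s,v_j)\le z_i$. Then*
$$\sum_i\ \min_{1\le m\le K}\frac{|\mathcal T_{m,i}|}{(12e^{z_i})^m}<1.\tag{2}$$

For $K=1$ and singleton sets, this reads $\sum_{v\in\mathcal H}e^{-L(s,v)}<12$.

The intuition is that a loss can detect a crowd of high-scoring items only by charging for samples that contain some of them. By convexity, a charge on $m$ tied items also applies to any $m$ items with the same mean score. These charges accumulate across levels. The minimum appears because the loss may use a different $m$ at each level.

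### 4.3 The Worst Case and Zipf's Law

Let $n=\lceil N/K\rceil$ and define
$$\ell^\star(t;u)=(-t)_++\frac NK\sum_{i=1}^K\Big(e^{u_i}-\frac1n\Big)_++\Psi(u)+\log2,\tag{3}$$
$$\Psi(u)=\max_{1\le k\le K}\Big(\frac1k\sum_{i\le k}u_{[i]}+\log\frac{kN}K\Big)_+.$$
The exponential term handles the top ranks, which the sample rarely sees. The term $\Psi$ is a sampled structured hinge that handles the others.

**Theorem 4.3.** *For all $N\ge2$ and $K\ge1$, the loss $\ell^\star$ belongs to $\mathcal L_K$, and*
$$\log H_{\lceil N/K\rceil}-5\ \le\ \inf_{\ell\in\mathcal L_K}\Delta(L)\ \le\ \Delta(L^\star)\ \le\ \log H_{\lceil N/K\rceil}+4.$$

Here the hard distribution may depend on the loss. The next result fixes the distribution and lets the loss be designed for it.

**Theorem 4.4.** *As $N\to\infty$, uniformly over $1\le K\le N$,*
$$\inf_{\ell\in\mathcal L_K}\Delta(L,p^{\rm Z})=\Big(1-\frac{\log K}{\log N}+o(1)\Big)\log\log N,$$
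*and $\ell^\star$ attains this asymptotic value.*

We draw three conclusions.

1. With $K\le N^{1-\varepsilon}$, no loss in $\mathcal L_K$ improves the worst-case gap of CE by more than $\log(1/\varepsilon)+O(1)$.
2. A bounded worst-case gap is possible if and only if $K=\Omega(N)$.
3. One negative already matches the worst-case gap of a full softmax within a constant.

Scaling the sampled normalizing term does not reach this optimum.

**Proposition 4.5.** *Let $N\ge3K$, $\alpha\ge1$ and $\beta\ge0$. If the shifted SCE loss $\ell(t;u)=\beta+\log(1+\alpha\sum_ie^{u_i-t})$ bounds RR, then $\Delta(L)\ge\log\frac NK-\log\log\frac NK-4$.*

### 4.4 The Best Case and Arithmetic Progressions

Can a sampled loss beat CE on *some* distribution? The optimal value of CE is the entropy $\operatorname{Ent}(p)$, and
$$\max_p\Big[\operatorname{Ent}(p)-\sum_vp_vL(s,v)\Big]=\log\sum_ve^{-L(s,v)}.$$
The largest gain over CE, across all distributions and all losses in $\mathcal L_K$, is therefore $\log\kappa_K$, where
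$$\kappa_K=\sup_{\ell\in\mathcal L_K}\ \sup_s\ \sum_ve^{-L(s,v)}.$$

**Theorem 4.6.**

1. *For every $N$, $1\le\kappa_1\le61$.*
2. *For fixed $K\ge2$, $\kappa_K=(\log N)^{1-1/K+o(1)}$.*
3. *There are absolute constants $c,C>0$ such that, for large $N$,*
$$c\sqrt{\frac{r_3(\log N)}{\log\log N}}\ \le\ \kappa_2\ \le\ C\sqrt{r_3(\log N)}.$$

By part 1, for each $\ell\in\mathcal L_1$ and each $s$ there is a probability vector $q$ with $L(s,v)\ge-\log q_v-\log61$ for all $v$. With one negative, bounding RR forces a convex loss to dominate a cross-entropy up to a constant.

Two negatives can avoid this. Place the scores on a few levels. Near these levels, let the loss charge for pairs of negatives, and elsewhere for single negatives. Convexity passes a level's pair charge to any two levels of which it is the midpoint. If the levels form a progression-free set, there are no such pairs. The upper bound in part 3 shows that every efficient loss conversely yields a large progression-free set.

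The bounds of Behrend [2] and of Raghavan [12], who sharpened Kelley and Meka [6], now give
$$(\log\log N)^{1/6-o(1)}\ \le\ \tfrac12\log\log N-\log\kappa_2\ \le\ O\big((\log\log N)^{1/2}\big).$$
Determining the order of this second term is equivalent to determining the order of $\log(x/r_3(x))$.

### 4.5 NDCG Needs Only One Negative

Define the *NDCG gap* by replacing $\log r$ with $g(r)=-\log\mathrm{NDCG}(r)=\log\log_2(1+r)$.

**Proposition 4.7.** *Let $\psi(u)=\max_{1\le r\le N}(u+g(r))_+/r$. The convex one-sample loss $\ell(t;u)=(-t)_++N\psi(u)$ satisfies $L(s,v)\ge g(r_s(v))$ and has worst-case NDCG gap below $1$. The worst-case NDCG gap of CE is $\log\sum_{j\le N}1/\log_2(1+j)$.*

For the 12,101 items of the Beauty dataset used in [15], the latter exceeds 6.7.

### 4.6 Computational Complexity and Scope

Once the $K+1$ scores are known, evaluating (3) takes $O(K\log K)$ time. Like other tangent-line bounds, our sampled constructions can have large variance.

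The results concern the value of the bound for unrestricted scores under independent uniform sampling. We make no claim about test accuracy and report no experiments. The constants in Theorems 4.3 and 4.6 are not optimized. These theorems describe growth in $N$, and their impossibility parts are not numerically informative at benchmark sizes.

## 5 Conclusion

We determined how tightly a convex sampled loss can bound reciprocal rank in the worst case, under Zipf's law, and, for fixed $K$, in the best case. The worst-case looseness of cross-entropy is shared by all such losses with at most $N^{1-\varepsilon}$ negatives. On special distributions two negatives do better, by an amount tied to progression-free sets. Nonuniform sampling and sampling without replacement remain open.

## A Proofs

When $s$ is fixed, we write $L_v=L(s,v)$. Let $B_k=\{j:2^{k-1}<j\le2^k\}$ and $[M]=\{1,\dots,M\}$.

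### A.1 Auxiliary Lemmas

**Lemma A.1.** *If $L$ bounds RR, then for any $s$ the $j$-th smallest $L_v$ is at least $\log j$. In particular, at most $e^z$ items have $L_v\le z$.*

*Proof.* Among any $j$ items, one with the lowest score has rank at least $j$. ∎

**Lemma A.2.** *Let $L$ be invariant under relabeling the items. Then $\Delta(L)\le\inf_s\max_j[L(s,j)-\log j]$, with equality if $L$ is convex in $s$. The same holds with any increasing function in place of $\log$.*

*Proof.* If $p$ is nonincreasing, the minimum of $\sum_vp_v\log r_s(v)$ is $\sum_jp_j\log j$. Relabeling gives the inequality.

Now let $L$ be convex, and let $G$ denote the infimum. The set of vectors that dominate $(L(s,j)-\log j)_j$ for some $s$ is convex and disjoint from $(-\infty,G)^N$. A separating hyperplane gives a probability vector $p$ with $\sum_jp_j(L(s,j)-\log j)\ge G$ for all $s$. Hence $\Delta(L,p)\ge G$. ∎

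**Lemma A.3.** *Let finitely many real points $t_i$ have probabilities $\lambda_i>0$, and let $D_i=\min\{\sum_{t_j\le t_i}\lambda_j,\ \sum_{t_j\ge t_i}\lambda_j\}$ be their halfspace depths. For any convex $\phi$, the points with $\phi(t_j)\ge\phi(t_i)$ have total probability at least $D_i$. Moreover, $\sum_i\lambda_i\log D_i\ge-1-\log2$.*

*Proof.* A convex function is at least $\phi(t_i)$ on one of the two closed half-lines starting at $t_i$. For the second claim, divide $[0,1]$ into intervals of lengths $\lambda_i$, in the order of the $t_i$. On the $i$-th interval, $D_i\ge\min(x,1-x)$. Finally, $\int_0^1\log\min(x,1-x)\,dx=-1-\log2$. ∎

### A.2 Proof of Proposition 4.1

1. CE bounds RR by [3]. If $q$ is the softmax of $s$, then $\max_j[-\log(jq_j)]\ge\log H_N$, with equality at $q=p^{\rm Z}$. Apply Lemma A.2. Also $\operatorname{Ent}(p^{\rm Z})-\sum_jp^{\rm Z}_j\log j=\log H_N$.
2. Taking $k=r_s(v)$ proves the bound. At $s_j=-\log j$ we have $L_j-\log j=\max_k(\log k-\frac1k\log k!)\le1$.
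3. A target of score $t$ and rank $r$ has loss $(-t)_++re^{t-1}\ge\log r$, since $x/e\ge\log x$. At $s_j=-\log j$ we have $L_j=\log j+1/e$. ∎

### A.3 Proof of Theorem 4.2

Suppose (2) fails. After discarding some indices, we can choose $\lambda_i>0$ with sum 1 such that
$$|\mathcal T_{m,i}|\ge\lambda_iR_i^m\quad\text{for all }m\le K,\qquad R_i:=12e^{z_i}\le N.\tag{4}$$
Put $\bar z=\sum_i\lambda_iz_i$ and $\theta=|\mathcal H|/N$. By Lemma A.1 and (1), $K\theta\le1/(30(1+z_*))$.

Averaging over permutations, we may assume that $\ell$ is symmetric in its last $K$ arguments. The function $F(t)=\mathbb E\,\ell(t;s_{v_1},\dots,s_{v_K})$ is convex, and $L_v=F(s_v)$.

**Step 1: from loss levels to score levels.** Let $\bar s$ be the mean score. Suppose $s_v\le\bar s$. Replacing all other scores by their mean gives $v$ rank $N$, and by Jensen's inequality it does not increase the loss of $v$. Hence $L_v\ge\log N>z_*$.

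Every item of $\mathcal H$ therefore scores above $\bar s$, so the mean score $b$ outside $\mathcal H$ satisfies $b\le\bar s$. Also $F(\bar s)\ge\ell(\bar s;\bar s,\dots,\bar s)\ge\log N$.

The set $\{F\le z_i\}$ is a closed interval that excludes $\bar s$. It contains the score of an item of $\mathcal H$, because $\mathcal T_{1,i}\neq\emptyset$. It thus has a left endpoint $t_i>\bar s$. If a tuple in $\mathcal T_{m,i}$ has mean score $\bar u$, convexity gives $F(\bar u)\le z_i$, and so
$$b<t_i\le\bar u.\tag{5}$$

**Step 2: the loss at the given scores.** Let $\ell_m(t,u)$ be the value of $\ell$ with target score $t$, with $m$ negatives at $u$, and with $K-m$ negatives at $b$. For $m=0$ we write $\ell_0(t)$. Define
$$h_m(u)=\sum_j\lambda_j\ell_m(t_j,u),\qquad h_0=\sum_j\lambda_j\ell_0(t_j)=h_m(b),$$
$$X=\sum_{m=1}^K\binom KmN^{-m}\sum_{\mathbf v\in\mathcal H^m}h_m(\bar u_{\mathbf v}),$$
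where $\bar u_{\mathbf v}$ is the mean score of the tuple $\mathbf v$.

Condition on which samples fall in $\mathcal H$ and on their identities. By Jensen's inequality, replacing the remaining scores by $b$ does not increase the expected loss. By symmetry and convexity, neither does replacing the sampled scores from $\mathcal H$ by their mean. Since $\ell\ge0$ and $(1-\theta)^{K-m}\ge(1-\theta)^K$,
$$\bar z\ge\sum_i\lambda_iF(t_i)\ge(1-\theta)^K(h_0+X).\tag{6}$$

**Step 3: the loss at tied scores.** Place $r$ items, including the target, at $t_i$, and place the rest at $b$. Since $\ell$ bounds RR,
$$\log r\le\ell_0(t_i)+\sum_{m=1}^K\binom Km\Big(\frac rN\Big)^m\ell_m(t_i,t_i).$$
For real $x\in(0,N]$, the same inequality holds with $\log(x/2)$ on the left and $x$ in place of $r$ on the right. Indeed, take $r=\lfloor x\rfloor$ if $x\ge1$, and use $\ell\ge0$ otherwise.

Choose $x=D_iR_i$, with $D_i$ as in Lemma A.3. That lemma gives $D_i^m\ell_m(t_i,t_i)\le D_i\ell_m(t_i,t_i)\le h_m(t_i)$. Averaging over $i$ and using its second claim yields
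$$\bar z+\log3-1\le h_0+\sum_{m=1}^K\binom KmN^{-m}\sum_i\lambda_iR_i^mh_m(t_i).\tag{7}$$

**Step 4: comparison.** The function $h_m$ is convex and nonnegative. By (5), each $\mathbf v\in\mathcal T_{m,i}$ therefore satisfies $h_m(t_i)\le h_0+h_m(\bar u_{\mathbf v})$. Using (4) and disjointness,
$$\sum_i\lambda_iR_i^mh_m(t_i)\le\sum_{\mathbf v\in\mathcal H^m}\big(h_0+h_m(\bar u_{\mathbf v})\big).$$
By (6) and the bound on $K\theta$, the right side of (7) is at most
$$(1+\theta)^Kh_0+X\le\Big(\frac{1+\theta}{1-\theta}\Big)^K\bar z\le(1+2.5K\theta)\,\bar z\le\bar z+\frac1{12}.$$
This contradicts (7), since $\log3-1>0.098>1/12$. ∎

### A.4 Proof of Theorem 4.3

**The loss $\ell^\star$ bounds RR.** It is convex and nonnegative. Let the target have score $t$ and rank $r$. It suffices to show that the terms of (3) after $(-t)_+$ have total expectation at least $t+\log r$.

If $e^t\ge2/n$, the exponential term has expectation at least $re^t/2\ge\log(re^t)$.

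Otherwise $y:=t+\log(N/K)<\log2$. Let $\xi\sim\operatorname{Bin}(K,r/N)$ count the samples with score at least $t$. Then
$$\Psi+\log2\ge y+\log(1+\xi).$$
For $\xi\ge1$ this follows by taking $k=\xi$, and for $\xi=0$ it follows from $\Psi\ge0$. Since $\mathbb E\frac1{1+\xi}\le\frac N{(K+1)r}$, Jensen's inequality gives $\mathbb E\log(1+\xi)\ge\log(Kr/N)$, as required.

**Upper bound.** Take $s_j=-\log j-\mathbf 1[j\le n]\log H_n$. The exponential term has expectation at most $\sum_{j\le n}1/(jH_n)=1$.

Write $v_i=\lceil NU_i\rceil$, where the $U_i$ are independent and uniform on $(0,1)$, with increasing order statistics $U_{(i)}$. Let $V=\max_i i/(KU_{(i)})$. Daniels' identity [4] states that $\mathbb P(V\ge a)=1/a$ for $a\ge1$, so $\mathbb E\log V=1$. Now
$$u_{[i]}\le-\log(NU_{(i)})\le\log\frac{VK}{Ni}.$$
As $k!\ge(k/e)^k$, this gives $\Psi\le\log V+1$. The terms after $(-t)_+$ thus have expectation at most $3+\log2$, and
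$$L^\star(s,j)\le\log j+\mathbf 1[j\le n]\log H_n+4.\tag{8}$$
Apply Lemma A.2.

**Lower bound.** If $\log(N/K)<75$, then $\log H_n\le\log77<5$ and there is nothing to prove. Otherwise set
$$M=\lfloor\tfrac13\log(N/K)\rfloor\ge25,\qquad G=\log(M/24).$$
Suppose $\Delta(L)<G$. Lemma A.2 gives $s$ with $L_j\le\log j+G$ for all $j$.

Let $z_*=3M\log2+G$. Condition (1) holds because $30(1+z_*)e^{z_*}\le4M^28^M\le e^{3M}\le N/K$. The blocks $B_1,\dots,B_{3M}$ lie in $\mathcal H$.

For $M<k\le2M$, let $z_k=k\log2+G$. Let $\mathcal T_{m,k}$ be the union of the products $B_{k_1}\times\dots\times B_{k_m}$ with
$$k_i=k+a_i-a_{i-1},\qquad a_0=a_m=0,\qquad a_1,\dots,a_{m-1}\in\{0,\dots,M-1\}.$$
These indices lie in $[3M]$ and sum to $mk$. Hence the sets $\mathcal T_{m,k}$ are disjoint for different $k$, and their tuples have mean loss at most $z_k$. Moreover,
$$|\mathcal T_{m,k}|=M^{m-1}2^{m(k-1)}=\frac1M(12e^{z_k})^m.$$
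The sum in (2) equals 1, a contradiction. So $\Delta(L)\ge G$. Finally, $H_n\le3M+5\le4M$ and $\log96<5$. ∎

### A.5 Proof of Theorem 4.4

By (8), $\Delta(L^\star,p^{\rm Z})\le4+(H_n/H_N)\log H_n$, which proves the upper bound. The lower bound uses the following result.

**Theorem (Frankl, Graham and Rödl [5]).** *Consider a homogeneous integer linear system of rank $\rho$ in $\nu$ unknowns. Assume that it is solved by the all-ones vector and by some integer vector with distinct entries. For each $\varepsilon>0$ there is $c'>0$ such that, for large $M$, every $A\subseteq[M]$ with $|A|\ge\varepsilon M$ contains at least $c'M^{\nu-\rho}$ solutions.*

Fix $\varepsilon\in(0,1/4)$ and put $\Lambda=\log N$. We prove the lower bound with an error $O(\varepsilon)+o(1)$ in the leading coefficient. Since gaps are nonnegative, we may assume $K\le N^{1-\varepsilon}$. Set
$$M=\Big\lfloor\log_2\frac N{K\Lambda^3}\Big\rfloor,\qquad G=(1-\varepsilon)\log\Lambda,\qquad z_*=M\log2+G.$$
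For large $N$, condition (1) holds and $\varepsilon\Lambda\le M\le2\Lambda$.

Take any $\ell\in\mathcal L_K$ and any $s$. Relabel the items so that $L_1\le\dots\le L_N$. This can only decrease $\sum_jp_j^{\rm Z}L_j$, and Lemma A.1 gives $L_j\ge\log j$. Call $j$ *tight* if $L_j\le\log j+G$. Let $A$ be the set of $k\in[M]$ such that at least an $\varepsilon$ fraction of $B_k$ is tight.

We claim that $|A|<\varepsilon M$ for large $N$. Suppose otherwise. Let $S_m(k)\le M^{m-1}$ count the tuples in $A^m$ with sum $mk$, and put $m_0=\lceil2/\varepsilon\rceil$. Consider the system
$$x_{m,1}+\dots+x_{m,m}=my\qquad(2\le m\le m_0).$$
It has a solution with distinct entries: take $y=0$, use different powers of two for all $x_{m,i}$ with $i<m$, and solve for $x_{m,m}$. The cited theorem therefore gives $c=c(\varepsilon)\in(0,1)$ with
$$\sum_{k\in A}\ \prod_{m=2}^{m_0}\frac{S_m(k)}{M^{m-1}}\ge2cM.$$
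Each factor is at most 1. So at least $cM$ elements $k\in A$ satisfy $S_m(k)\ge cM^{m-1}$ for all $m\le m_0$.

For such a $k$ and arbitrary $m$, split the coordinates into $q=\lceil m/m_0\rceil$ groups of size at most $m_0$. Since $q\le\min(m,1+\varepsilon m/2)$,
$$S_m(k)\ge c^qM^{m-q}\ge M^{-1}(cM^{1-\varepsilon/2})^m.$$
Let $\mathcal T_{m,k}$ consist of the tuples of tight items whose block indices lie in $A$ and sum to $mk$. These sets are disjoint for different $k$, and their tuples have mean loss at most $z_k=k\log2+G$. For large $N$ we have $c^2\varepsilon M^{1-\varepsilon/2}\ge24\Lambda^{1-\varepsilon}$. Hence, for every $m$,
$$|\mathcal T_{m,k}|\ge S_m(k)(\varepsilon2^{k-1})^m\ge\frac{(12e^{z_k})^m}{cM}.$$
This contradicts (2) and proves the claim.

It follows that the sum of $1/j$ over tight $j\le2^M$ is at most $1+|A|+\varepsilon M\le1+4\varepsilon\Lambda$. Therefore
$$\sum_jp_j^{\rm Z}(L_j-\log j)\ge G\,\frac{M\log2-1-4\varepsilon\Lambda}{H_N}\ge\Big(\frac{\log(N/K)}{\log N}-O(\varepsilon)-o(1)\Big)\log\Lambda.$$
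Let $\varepsilon\to0$. ∎

### A.6 Proof of Proposition 4.5

Let $x=N/K$. We may assume $\Delta(L)\le\log x$.

For uniform $p$, the target and the negatives have the same mean score. By Jensen's inequality, the average loss is at least $\log(1+\alpha K)$. Thus $\Delta(L)\ge\log(\alpha/x)$, which gives $\alpha\le x^2$ and $\log(1+\alpha)\le3\log x$.

Tie $r=\lceil x/(3\log x)\rceil$ items, including the target, and send the other scores to $-\infty$. With $\xi\sim\operatorname{Bin}(K,r/N)$,
$$\log r\le\beta+\mathbb E\log(1+\alpha\xi)\le\beta+\frac rx\log(1+\alpha)\le\beta+1+\frac3e.$$
Hence $\beta\ge\log x-\log\log x-4$. A point mass $p$ shows that $\Delta(L)\ge\beta$. ∎

### A.7 Proof of Theorem 4.6

**One negative.** The constant loss $\log N$ gives $\kappa_1\ge1$.

For the upper bound, fix $\ell$ and $s$, and let $Y=\{v:L_v\le\log N\}$. Items outside $Y$ contribute at most 1 to $\sum_ve^{-L_v}$, so assume $Y\ne\emptyset$. Let $f(t)=\inf_u\ell(t;u)$, and for $v\in Y$ put
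$$a_v=\ell(s_v;s_v)-\log N\ge0,\qquad d_v=\log N-f(s_v)\in[0,\log N].$$
Place $r=\rho N$ items at $s_v$, where $1\le r<N$, and place the others at a common score that nearly attains $f(s_v)$. The bound on RR gives $\rho a_v-(1-\rho)d_v\ge\log\rho$. Since $\rho\log(1/\rho)\le1-\rho$,
$$d_v\le\frac\rho{1-\rho}a_v+\log\frac1\rho+1.$$
For any $x>0$, taking $r=\lfloor Nx/(1+x)\rfloor$ yields
$$d_v\le xa_v+1+\log\frac{2(1+x)}x.\tag{9}$$
If this $r$ is zero, (9) follows instead from $d_v\le\log N<\log\frac{1+x}x$.

Let $p_v\propto e^{-L_v}$ on $Y$, and let $D_v$ be the depth of $s_v$ under $p$. The quantity $\ell(s_y;s_v)-f(s_y)$ is always nonnegative. For $v\in Y$, Lemma A.3 shows that it is at least $a_v$ on a set of $y\in Y$ of probability at least $D_v$. Hence
$$\sum_{y\in Y}p_yL_y\ge\log N-\sum_{v\in Y}p_vd_v+\frac1N\sum_{v\in Y}D_va_v.$$
Apply (9) with $x_v=D_v/(Np_v)$. Since $\sum_vp_vx_v\le1$, we have $\sum_vp_v\log(1+x_v)\le\log2$. Together with Lemma A.3, this gives
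$$\sum_{y\in Y}p_yL_y\ge\operatorname{Ent}(p)-2-3\log2.$$
Equivalently, $\sum_{v\in Y}e^{-L_v}\le8e^2<60$. This proves part 1.

**Upper bound for fixed $K\ge2$.** For large $N$, the integer $z_*=\lfloor\log N-2\log\log N\rfloor$ satisfies (1). For $0\le k\le z_*$, define
$$I_k=\{v:k-1<L_v\le k\},\qquad w_k=|I_k|e^{-k},\qquad W=\sum_kw_k.$$
By Lemma A.1, $w_k\le1$ and
$$\sum_ve^{-L_v}\le eW+\sum_{j\le N}\min(e^{-z_*},1/j)=eW+O(\log\log N).\tag{10}$$
Theorem 4.2 with $z_k=k$ and $\mathcal T_{m,k}=I_k^m$ gives $\sum_k(w_k/12)^K<1$. By Hölder's inequality, $W\le12(z_*+1)^{1-1/K}$. This proves the upper bound in part 2.

**Upper bound for $K=2$.** Keep $\mathcal T_{1,k}=I_k$ and enlarge $\mathcal T_{2,k}$ to $\bigcup_{a+b=2k}I_a\times I_b$. With $Q_k=\sum_{a+b=2k}w_aw_b$, Theorem 4.2 gives
$$\sum_k\min(w_k/12,\ Q_k/144)<1.$$
Assume $W\ge24$, and call $k$ *good* if $Q_k\le288w_k/W$. Any other $k$ contributes at least $2w_k/W$ to this sum. The good indices therefore have total weight at least $W/2$. Since $Q_k\ge w_k^2$, a good $k$ has $w_k\le288/W$ and hence $Q_k\le(288/W)^2$.

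Select each good $k$ independently with probability $Ww_k/576\le1/2$. Delete each selected index that is the midpoint of two other selected indices. Given that $k$ is selected, it is deleted with probability at most $(W/576)^2Q_k\le1/4$.

The survivors form a progression-free subset of $\{0,\dots,z_*\}$, with expected size at least $\frac34\cdot\frac W{576}\cdot\frac W2=W^2/1536$. Thus $W\le40\sqrt{r_3(\log N)}$, which also holds when $W<24$. The error term in (10) is negligible by Behrend's bound below. This proves the upper bound in part 3.

**Construction.** Fix $K\ge2$, let $N$ be large, and put
$$d=2\log\log N,\qquad\sigma=2Kd,\qquad M=\lfloor\log(N/2)/\sigma\rfloor.$$
Let $A\subseteq[M]$ be a largest set in which $x_1+\dots+x_K=Ky$ forces $x_1=\dots=x_K$, and let $J=|A|\le\log N$.

Behrend's argument [2] gives $J=M^{1-o(1)}$. Indeed, fix $\nu$ and consider the integers with $\nu$ digits in base $Kq$, each digit below $q=\lfloor M^{1/\nu}/K\rfloor$. At least $q^{\nu-2}/\nu$ of them have the same sum of squared digits. Adding $K$ of these produces no carries, so strict convexity of the Euclidean ball excludes nontrivial solutions. Translate this set by 1 and let $\nu$ be arbitrarily large.

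For nonempty $S\subseteq\mathbb R$ and $m\ge1$, define the envelope of tangent lines
$$\phi_{S,m}(u)=\sup_{x\in S}\ e^{mx}\big(1+m(u-x)\big)_+.$$
It is convex and nondecreasing, lies in $[0,e^{mu}]$, and equals $e^{mu}$ on $S$. Furthermore,
$$\operatorname{dist}(u,S)\ge d\quad\Longrightarrow\quad\phi_{S,m}(u)\le\frac{2e^{mu}}{(\log N)^m}.\tag{11}$$
To see this, note that points $x\ge u+d$ contribute zero. A point $x\le u-d$ contributes $e^{mu}(1+y)e^{-y}\le2e^{mu}e^{-y/2}$, where $y=m(u-x)\ge md$.

Let $P=\{-\sigma a:a\in A\}$. Let $S$ be the set of reals within distance $d$ of $P$, and let $S^c$ be its complement. Define the convex nonnegative loss
$$\ell(t;u)=(-t)_++N\phi_{S^c,1}(u_1)+N^K\phi_{S,K}\Big(\frac{u_1+\dots+u_K}K\Big).$$
Consider a target of score $t$ and rank $r$. If $t\notin S$, the second term has expectation at least $re^t$. If $t\in S$, the third term has expectation at least $(re^t)^K$, since all $K$ samples score at least $t$ with probability $(r/N)^K$. Both quantities exceed $\log(re^t)$, so $\ell\in\mathcal L_K$.

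Put $w=J^{-1/K}$. For each $a\in A$, give the score $-\sigma a$ to $\lfloor we^{\sigma a}\rfloor\ge we^{\sigma a}/2$ items. This uses at most $2e^{\sigma M}\le N$ items. Give the remaining items a score so low that terms involving them contribute at most 1 in expectation. The other contributions are as follows.

- By (11), the second term contributes at most $2Jw/\log N\le2$.
- In the third term, tuples from a single level contribute at most $Jw^K=1$.
- By the choice of $A$, the mean score of any other tuple is at least $\sigma/K=2d$ from $P$, and hence at least $d$ from $S$. By (11), these tuples contribute at most $2(Jw/\log N)^K\le2$.

An item at level $a$ thus has loss at most $\sigma a+6$, and
$$\kappa_K\ge\tfrac12e^{-6}Jw=\tfrac12e^{-6}J^{1-1/K}.$$
This proves the lower bound in part 2.

For $K=2$ we have $J=r_3(M)$. Covering $[1,\log N]$ by intervals of length $M$ gives $r_3(\log N)=O(\log\log N)\cdot r_3(M)$, which completes part 3. ∎

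### A.8 Proof of Proposition 4.7

The function $\psi$ is convex, nonnegative and nondecreasing. A target of score $t$ and rank $r$ has loss at least $-t+r\psi(t)\ge g(r)$.

Take $s_j=-g(j)-\log2$, and write $x=(1+r)/(1+j)^2$. The quantity $s_j+g(r)$ is positive only if $x>1$, which forces $r\ge4$. In that case,
$$\frac{s_j+g(r)}r=\frac1r\log\Big(1+\frac{\log x}{2\log(1+j)}\Big)\le\frac{x}{2er\log2}\le\frac1{3(1+j)^2}.$$
Hence $L_j-g(j)\le\log2+\frac13(\pi^2/6-1)<1$ for every $j$, and Lemma A.2 applies.

For CE, the same lemma gives the gap $\inf_q\max_j[-\log q_j-g(j)]$ over probability vectors $q$. This equals $\log\sum_je^{-g(j)}$, attained at $q_j\propto e^{-g(j)}$. ∎
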